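\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\lin}{span}

\begin{document}

\title{On the Optimal Acceleration of Approximate Inverse Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate inverse iteration computes an isolated minimum eigenvalue $\lambda_1>0$ of a selfadjoint problem from solutions of linear equations that may carry arbitrary errors of relative size $\eta<1$ in the energy norm. We determine how far it can be accelerated when $\eta$ is known and the Rayleigh quotient of the starting vector lies below the infimum $\lambda_2$ of the remaining, possibly essential, spectrum. Among all methods that form their iterates and right hand sides from the starting vector and such approximate solutions, the best asymptotic convergence factor that can be guaranteed is
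\[
q^*=\frac{1-\xi^*}{1+\xi^*},\qquad
\xi^*=\frac{1-\eta}{1+\eta}\,\sqrt{1-\frac{\lambda_1}{\lambda_2}};
\]
each solve reduces the eigenvalue error by its square. The square root of the gap known from the Lanczos method thus survives errors of every size $\eta<1$. If $\lambda_1$ is simple and $\lambda_2$ is known, a recursion in subspaces of dimension at most five satisfies a Chebyshev bound that is, for every number of solves, optimal up to a factor four.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Inverse iteration is the basic tool for computing the minimum eigenvalue $\lambda_1$ of a selfadjoint elliptic operator, and the linear equation that it needs in each step can as a rule only be solved approximately. The theory of the resulting methods goes back to D'yakonov and Orekhov \cite{DO}. Knyazev and Neymeyr \cite{KN} found the sharp bound for matrices, and Rohwedder, Schneider, and Zeiser \cite{RSZ} treated operators. Yserentant \cite{Y} gave a short analysis that admits an essential spectrum and asks nothing of the approximate solutions but a relative error of at most $\eta<1$ in the energy norm. This covers adaptive Galerkin approximations, inner iterations, and preconditioners that change from step to step. Let $\lambda_2$ be the infimum of the rest of the spectrum and let
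\begin{equation}\label{eq:gk}
\gamma=1-\frac{\lambda_1}{\lambda_2},\qquad \kappa=\frac{1+\eta}{1-\eta}.
\end{equation}
The sharp convergence factor of the basic iteration is $1-(1-\eta)\gamma$. An optimal step length lowers it to $(\kappa-\gamma)/(\kappa+\gamma)$, as Neymeyr \cite{N} has shown. In both cases the number of steps grows like $1/\gamma$. The Lanczos method, which requires exact solutions, needs only a number of order $1/\sqrt\gamma$.

The locally optimal preconditioned conjugate gradient method \cite{K} was designed to recover this square root. Shao and Chen \cite{SC} and Shao, Chen, and Bai \cite{SCB} proved accelerated rates for related methods, with a fixed linear preconditioner and a starting vector close to the eigenvector. Another route is to solve the equations to an accuracy that depends on the gap, at the expense of logarithmic factors; see Allen-Zhu and Li \cite{AL}. For arbitrary errors of fixed size, the experience with linear systems is discouraging. The bounds for inexact Chebyshev and conjugate gradient methods \cite{GO,GY,No}, like those for accelerated gradient methods in \cite{V}, retain the fast rate only for small errors. Knyazev and Lashuk \cite{KL} showed that a variable preconditioner can slow conjugate gradients down to steepest descent.

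We determine here the best rate that can be guaranteed in the setting of \cite{Y}. Its convergence factor is
\begin{equation}\label{eq:qstar}
q^*=\frac{\kappa-\sqrt\gamma}{\kappa+\sqrt\gamma},
\end{equation}
that is, Neymeyr's factor with the gap replaced by its square root. This holds for every $0<\eta<1$ and every gap. The upper bound comes from a new recursion with one approximate solve per step. It uses $\eta$ and a number $\sigma\le\lambda_2$ above the Rayleigh quotient of the starting vector, and its factor is \eqref{eq:qstar} with $\sigma$ in place of $\lambda_2$. For simple $\lambda_1$, it satisfies a Chebyshev bound from the first step on (Theorem~\ref{thm:simple}). For multiple $\lambda_1$, we obtain the same factor with a less explicit constant (Theorem~\ref{thm:multiple}). With restarts, $q^*$ is reached asymptotically without knowledge of $\lambda_2$ (Theorem~\ref{thm:free}). Conversely, no method that works with linear combinations of the starting vector and the approximate solutions can guarantee a smaller factor, whatever it stores and whatever it knows about the problem (Theorem~\ref{thm:lower}). As in \cite{Y}, the initial Rayleigh quotient must lie below $\lambda_2$. Block methods and rounding errors are not considered.

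The recursion rests on the classical connection between Chebyshev polynomials and the discretized wave equation. Errors of earlier solves reenter later right hand sides, an idea known in optimization as error feedback \cite{BTD,GRRS}. The new point is that, for the right choice of the time step and of the equation to be solved, a second energy of the wave equation stays bounded from below, whatever the errors are.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The accelerated iteration in a general setting}
\label{sec:setting}

We consider a real Hilbert space $H$ with inner product $a(u,v)$ and energy norm $\|u\|$, and on it a second inner product $(u,v)$ with norm $\|u\|_0$. Orthogonality and selfadjointness always refer to $a$. We assume that the Rayleigh quotient
\[
\lambda(u)=\frac{a(u,u)}{(u,u)}
\]
attains a positive minimum $\lambda_1$. Let $E_1\ne H$ be the associated eigenspace and $P_1$ the orthogonal projection onto it. The only further assumption is that the infimum $\lambda_2$ of the Rayleigh quotient on $E_1^\perp$ is greater than $\lambda_1$. A starting vector $u_0$ with $\lambda(u_0)<\lambda_2$ is given.

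Let $0<\eta<1$ be fixed. A \emph{solver} receives two elements $f,f'\in H$ and returns an approximation $v$ of the solution $w\in H$ of the equation
\begin{equation}\label{eq:eq}
a(w,\chi)=a(f,\chi)+(f',\chi),\quad \chi\in H,
\end{equation}
of which we only know that
\begin{equation}\label{eq:acc}
\|v-w\|\le\eta\|w\|.
\end{equation}
Let $W_n$ be the span of $u_0$ and the first $n$ answers of the solver. We call a method \emph{admissible} if its approximation after $n$ calls, and the data $f$ and $f'$ of the next call, lie in $W_n$. How they are selected is arbitrary. The basic iteration takes $f=u$ and $f'=-\lambda(u)u$ and replaces $u$ by $u-v$. Steepest descent, the locally optimal conjugate gradient method, and the generalized Davidson method, each with the solver as preconditioner, are admissible. So are methods that raise the accuracy by repeated calls or use the solver in inner iterations for shifted equations.

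Our method depends on a number $\sigma$ with
\begin{equation}\label{eq:sigma}
\lambda(u_0)<\sigma\le\lambda_2.
\end{equation}
We define bounded selfadjoint operators $C$, $B$, and $M$ on $H$ by
\begin{equation}\label{eq:ops}
a(Cu,\chi)=\sigma\,(u,\chi),\qquad B=C-I,\qquad
M=\kappa^2C-B=(\kappa^2-1)C+I.
\end{equation}
The method generates finite dimensional subspaces $V_k$. With the orthogonal projection $\Pi_k$ onto $V_k$, let $C_k$, $B_k$, and $M_k$ be the restrictions of $\Pi_kC$, $\Pi_kB$, and $\Pi_kM$ to $V_k$. These three operators are selfadjoint and commute, and $M_k\ge I$. They can be computed from the two Gram matrices of a basis of $V_k$.

We scale $u_0$ to $\|u_0\|=1$ and start from $V_0=\lin\{u_0\}$ and $s_0=p_0=u_0$. Given $V_k$ and elements $u_k$, $s_k$, and $p_k$ of it, we set
\begin{equation}\label{eq:gh}
g_k=s_k+\kappa p_k,\qquad h_k=s_k-\kappa p_k
\end{equation}
and ask the solver for an approximation $v_k$ of the solution $w_k$ of
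\begin{equation}\label{eq:call}
a(w_k,\chi)=\sigma\,(g_k,\chi)-a(C_kg_k,\chi),\quad\chi\in H.
\end{equation}
The next subspace is
\begin{equation}\label{eq:space}
V_{k+1}=\lin\{u_k,\;s_k,\;p_k,\;C_kh_k,\;C_kg_k+v_k\}.
\end{equation}
We determine the solution $y_{k+1}\in V_{k+1}$ of
\begin{equation}\label{eq:y}
M_{k+1}y_{k+1}=2\,(\kappa^2C_{k+1}p_k+B_{k+1}s_k),
\end{equation}
set
\begin{equation}\label{eq:update}
s_{k+1}=s_k+y_{k+1},\qquad p_{k+1}=y_{k+1}-p_k,
\end{equation}
and take for $u_{k+1}$ a minimizer of the Rayleigh quotient on $V_{k+1}$. This method is admissible, and $u_n$ is obtained with $n$ calls. All other computations take place in spaces of dimension at most five. Since $u_k\in V_{k+1}$, the values $\lambda(u_k)$ do not increase.

The equations \eqref{eq:y} and \eqref{eq:update} can be rewritten as
\begin{equation}\label{eq:trap}
s_k-s_{k-1}=p_k+p_{k-1},\qquad
\kappa^2C_k(p_k-p_{k-1})=B_k(s_k+s_{k-1}).
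\end{equation}
This is the trapezoidal rule with step size two, in changing Galerkin spaces, for the wave equation $s'=p$, $\kappa^2Cp'=Bs$. The only solutions of this equation that grow exponentially are those with a component in $E_1$. Without the projections, their growing part would be multiplied in each step by $1/q$, where
\begin{equation}\label{eq:q}
q=\frac{1-\xi}{1+\xi},\qquad
\xi=\frac1\kappa\,\sqrt{1-\frac{\lambda_1}{\sigma}}.
\end{equation}
For $\sigma=\lambda_2$, this is the factor \eqref{eq:qstar}.

The errors enter the analysis through the operators $R_k=(I-\Pi_k)C$. The norm of $R_ku$ is the distance of $Cu$ to $V_k$, and $w_k=R_kg_k$. The last two vectors in \eqref{eq:space} and the bound \eqref{eq:acc} therefore guarantee
\begin{equation}\label{eq:R}
\|R_{k+1}g_k\|\le\eta\,\|R_kg_k\|,\qquad
\|R_{k+1}h_k\|\le\|R_kh_k\|.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

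\section{Energy estimates and convergence}

We assume \eqref{eq:sigma} and abbreviate
\[
\beta=\frac{\sigma}{\lambda_1}-1,\qquad
\beta_k=\frac{\sigma}{\lambda(u_k)}-1.
\]
Then $\beta_k$ is the largest eigenvalue of $B_k$, the vector $u_k$ is an eigenvector for it, and $0<\beta_0\le\beta_k\le\beta$. The analysis is based on the three quadratic forms
\begin{align*}
\Phi(s,p)&=\kappa^2a(Cp,p)-a(Bs,s),\\
\Psi(s,p)&=\kappa^2a(Cp,Bp)-a(Bs,Bs),\\
\Theta(s,p)&=\kappa^2(1+\beta)\big(\|P_1p\|^2-\xi^2\|P_1s\|^2\big).
\end{align*}
The first two are conserved by the wave equation, and the third is the part of $\Phi$ that belongs to $E_1$. We set $\Phi_0=\Phi(u_0,u_0)=(\kappa^2-1)(1+\beta_0)+1$.

\begin{lemma}\label{lem:spec}
For all $s,p\in H$,
\begin{equation}\label{eq:spec}
\Theta(s,p)\le\Phi(s,p),\qquad \Psi(s,p)\le\beta\,\Theta(s,p).
\end{equation}
\end{lemma}

\begin{proof}
Both $E_1$ and $E_1^\perp$ are invariant under $C$, so that $\Phi$ and $\Psi$ split into two parts. On $E_1$ we have $B=\beta I$. As $\beta=\kappa^2(1+\beta)\xi^2$, the parts belonging to $E_1$ are $\Theta$ and $\beta\Theta$. On $E_1^\perp$ we have $0\le C\le I$, because $\sigma\le\lambda_2$, and hence $B\le0$ and $BC\le0$. There $\Phi$ is nonnegative and $\Psi$ nonpositive.
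\end{proof}

We will need the two energies not only for the update $y_k$ that the method uses, but for every update $y\in V_k$.

\begin{lemma}\label{lem:first}
For all $k\ge1$ and $y\in V_k$,
\begin{equation}\label{eq:first}
\Phi(s_{k-1}+y,\,y-p_{k-1})=\Phi_0+a(M_ky,\,y-y_k).
\end{equation}
In particular, $\Phi(s_k,p_k)=\Phi_0$ for all $k$.
\end{lemma}

\begin{proof}
As $s_{k-1}$ and $p_{k-1}$ lie in $V_k$, the left hand side equals
\[
\Phi(s_{k-1},p_{k-1})+a(M_ky,y)-2a(\kappa^2C_kp_{k-1}+B_ks_{k-1},\,y).
\]
By \eqref{eq:y}, the last two terms add up to $a(M_ky,y-y_k)$. This vanishes for $y=y_k$, and the assertion follows by induction.
\end{proof}

The next lemma is the central step. It explains the choice of $\kappa$ in the recursion and of the equation \eqref{eq:call}.

\begin{lemma}\label{lem:second}
For all $k\ge0$,
\begin{equation}\label{eq:second}
\Psi(s_k,p_k)\ge\beta_0\Phi_0+\frac{1-\eta^2}{2\eta}\sum_{j=0}^k\|R_jh_j\|^2,
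\end{equation}
and for all $k\ge1$ and $y\in V_k$,
\begin{equation}\label{eq:secondy}
\Psi(s_{k-1}+y,\,y-p_{k-1})\ge\beta_0\Phi_0+a(B_kM_ky,\,y-y_k).
\end{equation}
\end{lemma}

\begin{proof}
On $V_k$ we have $C=C_k+R_k$ and $B=B_k+R_k$, and the range of $R_k$ is orthogonal to $V_k$. For $s,p\in V_k$, $g=s+\kappa p$, and $h=s-\kappa p$, therefore
\begin{equation}\label{eq:split}
\Psi(s,p)=\kappa^2a(C_kp,B_kp)-\|B_ks\|^2-a(R_kg,R_kh).
\end{equation}
Let $k\ge1$. We apply \eqref{eq:split} to the pair $s_{k-1},p_{k-1}$ and to the pair $s=s_{k-1}+y$, $p=y-p_{k-1}$. By the calculation from the previous proof, with an additional factor $B_k$, the contribution of the first two terms changes by $a(B_kM_ky,y-y_k)$. For the third term, note that $g=h_{k-1}+(\kappa+1)y$ and $h=g_{k-1}-(\kappa-1)y$. Since $\kappa-1=\eta(\kappa+1)$,
\[
h+\eta g=g_{k-1}+\eta h_{k-1},
\]
independently of $y$. Applying $R_k$ and taking squared norms, we obtain
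\begin{multline*}
2\eta\,\big\{a(R_kg_{k-1},R_kh_{k-1})-a(R_kg,R_kh)\big\}\\
=\eta^2\|R_kg\|^2+\|R_kh\|^2-\|R_kg_{k-1}\|^2-\eta^2\|R_kh_{k-1}\|^2.
\end{multline*}
By \eqref{eq:R}, the two subtracted terms are together at most $2\eta N_{k-1}$, where
\[
N_k=\frac\eta2\,\big(\|R_kg_k\|^2+\|R_kh_k\|^2\big).
\]
With $D_k=\Psi(s_k,p_k)-N_k$, this gives
\begin{equation}\label{eq:step}
\Psi(s,p)\ge D_{k-1}+a(B_kM_ky,\,y-y_k)
+\frac\eta2\,\|R_kg\|^2+\frac1{2\eta}\,\|R_kh\|^2.
\end{equation}
For $y=y_k$, this reads
\[
D_k\ge D_{k-1}+\frac{1-\eta^2}{2\eta}\,\|R_kh_k\|^2.
\]
At the start, $B_0=\beta_0I$ and $h_0=-\eta g_0$. Hence $\Psi(s_0,p_0)=\beta_0\Phi_0+\eta\|R_0g_0\|^2$ by \eqref{eq:split}, and
\[
D_0=\beta_0\Phi_0+\frac{1-\eta^2}{2\eta}\,\|R_0h_0\|^2.
\]
Summation and $N_k\ge0$ yield \eqref{eq:second}. As $D_{k-1}\ge\beta_0\Phi_0$, the estimate \eqref{eq:secondy} follows from \eqref{eq:step}.
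\end{proof}

From \eqref{eq:spec} and \eqref{eq:second} we conclude that, for all $k\ge0$,
\begin{equation}\label{eq:cone}
\|P_1p_k\|^2-\xi^2\|P_1s_k\|^2\ge\delta^2,\qquad
\delta=\bigg(\frac{\beta_0\Phi_0}{\kappa^2\beta(1+\beta)}\bigg)^{1/2}.
\end{equation}
In $E_1$, the velocity is thus always large compared to the position. For a simple eigenvalue, this forces exponential growth once we know that the velocity keeps its sign. Let $\varphi>0$ be defined by $\tanh\varphi=\xi$, so that $q=\exp(-2\varphi)$.

\begin{lemma}\label{lem:growth}
Let $E_1$ be spanned by a single vector $e$, with $\|e\|=1$ and $a(u_0,e)\ge0$. Then, for all $k\ge0$,
\begin{equation}\label{eq:growth}
a(s_k+p_k,e)\ge\delta\,\frac{\sinh((2k+2)\varphi)}{\sinh\varphi}.
\end{equation}
\end{lemma}

\begin{proof}
Let $S_k=a(s_k,e)$ and $T_k=a(p_k,e)$. We first show by induction that $T_k>0$. A vector with Rayleigh quotient below $\lambda_2$ is not orthogonal to $e$. Hence $a(u_k,e)\ne0$ for all $k$, and $T_0>0$. Let $k\ge1$ and $T_{k-1}>0$. Choose $u=\pm u_k$ such that $a(u,y_k)\le0$. The function
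\[
F(y)=a(B_kM_ky,\,y-y_k)
\]
satisfies $F(y_k-y)=F(y)$. As $u$ is an eigenvector of $B_kM_k$ for a positive eigenvalue, $F(y_k-tu)=F(tu)\ge0$ for all $t\ge0$. For $y=tu$ and for $y=y_k-tu$, the estimates \eqref{eq:secondy} and \eqref{eq:spec} therefore give $\Theta(s_{k-1}+y,y-p_{k-1})>0$, and in particular $a(y-p_{k-1},e)\ne0$. That is,
\[
t\,a(u,e)-T_{k-1}\ne0,\qquad T_k-t\,a(u,e)\ne0
\]
for all $t\ge0$. The first relation implies $a(u,e)<0$, and the second then $T_k>0$.

Now let $Z_k=S_k+T_k$ and $Z_{-1}=0$. By \eqref{eq:update} and $s_0=p_0$, we have $S_k=Z_{k-1}+T_k$ and $Z_k=Z_{k-1}+2T_k$ for all $k\ge0$. The quadratic equation
\[
\tau^2-\xi^2(z+\tau)^2=\delta^2
\]
has one negative root and one positive root $\tau(z)$, and $\tau(z)$ increases with $z\ge0$. By \eqref{eq:cone} and $T_k>0$, we have $T_k\ge\tau(Z_{k-1})$. The $Z_k$ are therefore bounded from below by the solution of $z_k=z_{k-1}+2\tau(z_{k-1})$, $z_{-1}=0$. This solution is the right hand side of \eqref{eq:growth}, with $\tau(z_{k-1})=\delta\cosh((2k+1)\varphi)$, as follows from the identities
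\[
\frac{\sinh((2k+1)\varphi)}{\xi}\pm\cosh((2k+1)\varphi)
=\frac{\sinh((2k+1\pm1)\varphi)}{\sinh\varphi}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:simple}
Let $\lambda_1$ be simple and $\lambda(u_0)<\sigma\le\lambda_2$. For every solver satisfying \eqref{eq:acc} and all $n\ge0$, the iterates from Section~\ref{sec:setting} satisfy
\begin{equation}\label{eq:main}
\frac{\lambda(u_n)-\lambda_1}{\sigma-\lambda(u_n)}\le
\bigg(\frac{2q^n}{1+q^{2n}}\bigg)^{2}\,
\frac{\lambda(u_0)-\lambda_1}{\sigma-\lambda(u_0)},
\end{equation}
where $q$ is given by \eqref{eq:q}.
\end{theorem}

\begin{proof}
Let $n\ge1$, let $y$ be a multiple of $u_n$, and let $s=s_{n-1}+y$ and $p=y-p_{n-1}$. Since $B_nM_ny=\beta_nM_ny$, the relations \eqref{eq:first}, \eqref{eq:secondy}, and \eqref{eq:spec} yield
\begin{equation}\label{eq:last}
(\beta_0-\beta_n)\Phi_0\le\Psi(s,p)-\beta_n\Phi(s,p)\le(\beta-\beta_n)\Theta(s,p).
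\end{equation}
In the notation of the previous proof, $\tau=a(p,e)$ can be given any value by the choice of $y$, because $a(u_n,e)\ne0$, and $a(s,e)=Z_{n-1}+\tau$. By Lemma~\ref{lem:growth},
\[
\min_\tau\big\{\tau^2-\xi^2(Z_{n-1}+\tau)^2\big\}
=-Z_{n-1}^2\sinh^2\varphi\le-\delta^2\sinh^2(2n\varphi).
\]
We insert the minimizer into \eqref{eq:last} and use the definition of $\delta$. The result is
\[
(\beta-\beta_n)\beta_0\sinh^2(2n\varphi)\le\beta(\beta_n-\beta_0)
=(\beta-\beta_0)\beta_n-(\beta-\beta_n)\beta_0,
\]
or, equivalently,
\[
\frac{\beta-\beta_n}{\beta_n}\,\cosh^2(2n\varphi)\le\frac{\beta-\beta_0}{\beta_0}.
\]
This is \eqref{eq:main}, since $2\cosh(2n\varphi)=q^n+q^{-n}$ and
\[
\frac{\beta-\beta_k}{\beta_k}
=\frac{\sigma}{\lambda_1}\,\frac{\lambda(u_k)-\lambda_1}{\sigma-\lambda(u_k)}.\qedhere
\]
\end{proof}

For $\sigma=\lambda_2$, the quotient in \eqref{eq:main} is the error measure of \cite{KN,N}. It is reduced by a factor $\varepsilon<1$ as soon as
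\[
n\ge\frac{\kappa}{4\sqrt\gamma}\,\ln\frac4\varepsilon.
\]
As $\eta$ tends to zero, \eqref{eq:main} turns into the classical Chebyshev bound for the Lanczos method; see \cite{K87}. Bounds for the eigenvector follow from the estimate
\begin{equation}\label{eq:vector}
\|u-P_1u\|^2\le\gamma^{-1}(\lambda(u)-\lambda_1),
\end{equation}
which holds for $\|u\|_0=1$ and $\lambda(u)<\lambda_2$ by \cite[Theorem~3.2]{Y}.

If $\lambda_1$ is multiple, the errors can turn the vectors $P_1p_k$ within $E_1$, and the sign argument is no longer available. The sum in \eqref{eq:second} takes its place.

\begin{theorem}\label{thm:multiple}
Let $\lambda_1$ have arbitrary multiplicity and let $\lambda(u_0)<\sigma\le\lambda_2$. For every solver satisfying \eqref{eq:acc} and all $n\ge0$,
\begin{equation}\label{eq:multiple}
\lambda(u_n)-\lambda_1\le c\,q^{2n}(\lambda(u_0)-\lambda_1).
\end{equation}
The constant $c$ depends only on $\eta$, a positive lower bound for $\beta_0$, and an upper bound for $\beta$.
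\end{theorem}

\begin{proof}
The given bounds confine $\xi$ and $q$ to compact subsets of $(0,1)$, and $\Phi_0$ and $\delta$ to compact subsets of $(0,\infty)$. The constants $c_1$, $c_2$, $K$, and $n_0$ below can therefore be chosen to depend only on these bounds and on $\eta$. By \eqref{eq:trap}, the defect
\[
d_k=\kappa^2C(p_k-p_{k-1})-B(s_k+s_{k-1})
\]
is orthogonal to $V_k$. With \eqref{eq:gh} and \eqref{eq:update}, we find
\[
d_k=R_k\big(\kappa^2(p_k-p_{k-1})-s_k-s_{k-1}\big)
=(\kappa+1)\,R_k(\eta h_{k-1}-h_k).
\]
Lemmas~\ref{lem:spec} and \ref{lem:first} give $\Psi(s_k,p_k)\le\beta\Phi_0$. By \eqref{eq:second} and \eqref{eq:R}, the vectors $f_k=P_1d_k/(\kappa^2(1+\beta))$ thus satisfy a bound $\sum_k\|f_k\|^2\le c_1^2$.

Let $X_k=P_1(p_k+\xi s_k)$ and $Y_k=P_1(p_k-\xi s_k)$. The definition of $d_k$ gives $P_1(p_k-p_{k-1})=\xi^2P_1(s_k+s_{k-1})+f_k$. Together with the first equation in \eqref{eq:trap}, this yields
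\begin{equation}\label{eq:XY}
X_k=q^{-1}X_{k-1}+\frac{f_k}{1-\xi},\qquad
Y_k=q\,Y_{k-1}+\frac{f_k}{1+\xi}.
\end{equation}
As $\|Y_0\|\le1$, the second recursion implies a bound $\sum_k\|Y_k\|^2\le c_2^2$. On the other hand, $a(X_k,Y_k)\ge\delta^2$ by \eqref{eq:cone}. For every $K\ge1$ there is therefore an index $k<K$ with $\|X_k\|\ge\delta^2\sqrt K/c_2$. We fix $K$ such that this number is at least $b+1$, where $b=c_1/(2\xi)$. The first recursion gives
\[
\|X_j\|-b\ge q^{-1}(\|X_{j-1}\|-b)
\]
for all $j\ge1$, and hence $\|X_n\|\ge q^{K-n}$ for $n\ge K$. Since
\[
2P_1y_n=X_n+X_{n-1}+Y_n+Y_{n-1}=(1+q)X_n-\frac{f_n}{1+\xi}+Y_n+Y_{n-1},
\]
there is an $n_0$ with $\|y_n\|\ge q^{K-n}/4$ for all $n\ge n_0$.

Finally, we insert $y=y_n/2$ into \eqref{eq:first} and \eqref{eq:secondy}. Because $\Psi\le\beta\Phi$ and $M_n\ge I$,
\[
(\beta-\beta_n)\|y_n\|^2\le a\big((\beta I-B_n)M_ny_n,y_n\big)\le4(\beta-\beta_0)\Phi_0.
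\]
As $\lambda(u_k)-\lambda_1=\lambda_1\lambda(u_k)(\beta-\beta_k)/\sigma$ and $\lambda(u_n)\le\lambda(u_0)$, this proves \eqref{eq:multiple} for $n\ge n_0$. For smaller $n$, it holds with $c=q^{-2n_0}$.
\end{proof}

To obtain the factor $q^*$ from these theorems, one has to know $\lambda_2$. The following restart scheme, which is not meant as a practical recommendation, shows that this knowledge is asymptotically unnecessary. It uses two facts from \cite[Lemmas~3.1 and 3.3, Theorem~3.1]{Y}. Let $\|u\|_0=1$ and $\lambda(u)\le\lambda(u_0)<\lambda_2$, and let $v$ be the correction computed in a step of the basic iteration from $u$. Then
\begin{equation}\label{eq:basic}
c_0^{-1}\|v\|^2\le\lambda(u)-\lambda_1\le c_0\|v\|^2,\qquad
\lambda(u-v)-\lambda_1\le\vartheta\,(\lambda(u)-\lambda_1),
\end{equation}
with constants $c_0$ and $\vartheta<1$ that depend only on $\eta$, $\lambda_1$, $\lambda_2$, and $\lambda(u_0)$.

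\begin{theorem}\label{thm:free}
There is an admissible method that uses $\eta$, but no information on the spectrum, and has the following property. If $\lambda(u_0)<\lambda_2$ and the solver satisfies \eqref{eq:acc}, the Rayleigh quotients $\lambda^{(n)}$ obtained after $n$ calls satisfy
\[
\limsup_{n\to\infty}\,(\lambda^{(n)}-\lambda_1)^{1/(2n)}\le q^*,
\]
whatever the multiplicity of $\lambda_1$.
\end{theorem}

\begin{proof}
Let $\rho(t)=(\kappa-\sqrt t)/(\kappa+\sqrt t)$. The method runs in stages $j=2,3,\dots$. Stage $j$ consists of $j^2$ cycles and begins with the guess $t=1-1/j$ for the gap. In a cycle, we compute the correction $v$ of the basic iteration at the current vector $u$. We then perform $j$ steps of the recursion from Section~\ref{sec:setting}, started at $u$ with $\sigma=\lambda(u)/(1-t)$. From the result we take one step of the basic iteration, with correction $\tilde v$, which gives the next vector $u$. The cycle needs $j+2$ calls. It is called successful if
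\[
\|\tilde v\|^2\le j\,\rho(t)^{2j}\,\|v\|^2.
\]
Otherwise $t$ is lowered by $1/j$, unless $t=1/j$.

Even for $\sigma>\lambda_2$, the recursion is well defined and does not increase the Rayleigh quotient. By \eqref{eq:basic}, the values $\lambda(u)$ therefore decrease to $\lambda_1$. Fix $0<t_0<t_1<\gamma$ and let $j$ be large. In a cycle with $t_0\le t\le t_1$, we then have $\sigma\le\lambda_2$ and $q\le\rho(t)$, and Theorem~\ref{thm:multiple} applies with a constant independent of the cycle. By \eqref{eq:basic}, such a cycle is successful. Once $1/j\le t_1-t_0$, the guess thus never falls below $t_0$ during stage $j$, and at most $j$ cycles fail.

Again by \eqref{eq:basic}, each successful cycle multiplies the error $\lambda(u)-\lambda_1$ by at most $c_0^2\,j\,\rho(t_0)^{2j}<1$. The $j^2(j+2)$ calls of stage $j$ therefore multiply it by at most $\rho(t_0)^{2j^3(1+o(1))}$. A single stage accounts for a vanishing fraction of all calls made so far, so that the limit superior is at most $\rho(t_0)$. Letting $t_0$ tend to $\gamma$ completes the proof.
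\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Optimality of the convergence factor}

As in the classical lower bounds for first order methods \cite[Sect.~2.1]{Ne}, we construct a chain along which every call advances by only one link. The difference is that the exact solutions have infinite support here. It is the tolerance $\eta$ that allows the solver to cut them off.

Let $0<\lambda_1<\lambda_2$ and $0<\eta<1$ be given. In this section, $\xi=\sqrt\gamma/\kappa$ and $q=q^*$. Let $H$ be the space of the square summable real sequences $u(0),u(1),\dots$, and let $H_N$ consist of those with $u(j)=0$ for $j\ge N$. We write
\[
m_j=u(j+1)+u(j),\qquad d_j=u(j+1)-u(j),\qquad x_j=u(j)-\eta\,u(j+1)
\]
and define the two inner products by
\begin{equation}\label{eq:example}
a(u,u)=\lambda_2(\kappa+1)^2\sum_{j=0}^\infty x_j^2,\qquad
(u,u)=\mu\,u(0)^2+\sum_{j=0}^\infty m_j^2,
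\end{equation}
where $\mu=2\kappa(1+\kappa\xi)\lambda_2/\lambda_1$. Since $\eta<1$, the map $u\mapsto(x_j)$ is an isomorphism of $H$, and it maps each $H_N$ onto itself. In particular, the energy norm is equivalent to the usual norm on $H$.

\begin{lemma}\label{lem:example}
The minimum eigenvalue of this problem is $\lambda_1$. It is simple, with the eigenvector $e(j)=q^j$, and the infimum of the Rayleigh quotient on $E_1^\perp$ is $\lambda_2$.
\end{lemma}

\begin{proof}
We have $(\kappa+1)x_j=m_j-\kappa d_j$ and $\sum_jm_jd_j=-u(0)^2$, and therefore
\begin{equation}\label{eq:ex1}
a(u,u)=\lambda_2\sum_j(m_j^2+\kappa^2d_j^2)+2\kappa\lambda_2\,u(0)^2.
\end{equation}
With $\lambda_2-\lambda_1=\kappa^2\xi^2\lambda_2$ and $\omega=\kappa^2\lambda_2(1+\xi)^2$, this gives
\begin{equation}\label{eq:ex2}
a(u,u)-\lambda_1(u,u)=\kappa^2\lambda_2\sum_j(d_j+\xi m_j)^2
=\omega\sum_j\big(u(j+1)-q\,u(j)\big)^2,
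\end{equation}
which proves the assertions on $\lambda_1$. By \eqref{eq:ex1}, $\lambda(u)\ge\lambda_2$ if $u(0)=0$. If some $z\in E_1^\perp$ had a Rayleigh quotient below $\lambda_2$, so would every nonzero combination of $e$ and $z$. This is impossible, since one of these vanishes at $j=0$. Finally, let $z_N$ be one for $N\le j<2N$ and zero elsewhere. Then $\lambda(z_N)\to\lambda_2$ by \eqref{eq:ex1}, $\|z_N\|_0\to\infty$, and $P_1z_N\to0$. The infimum on $E_1^\perp$ is thus equal to $\lambda_2$.
\end{proof}

As solver we take an adaptive Galerkin method. It returns the orthogonal projection of $w$ onto the first of the spaces $H_1,H_2,\dots$ for which \eqref{eq:acc} holds.

\begin{lemma}\label{lem:chain}
If $f$ and $f'$ lie in $H_N$, the answer of this solver lies in $H_{N+1}$.
\end{lemma}

\begin{proof}
Both inner products couple only neighboring entries. The right hand side of \eqref{eq:eq} therefore vanishes if $\chi$ is the unit sequence at a position $j\ge N+1$. For the coordinates $x_j$ of $w$, this means that $x_j=\eta x_{j-1}$ for $j\ge N+1$. Hence
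\[
\sum_{j\ge N+1}x_j^2=\eta^2\sum_{j\ge N}x_j^2\le\eta^2\sum_{j\ge0}x_j^2.
\]
The projection of $w$ onto $H_{N+1}$ is obtained by setting the $x_j$ with $j\ge N+1$ to zero. It thus satisfies \eqref{eq:acc}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\lambda_1<\lambda_2$, $0<\eta<1$, and $0<\varepsilon<1$. For the problem \eqref{eq:example} and the solver above, there is a starting vector $u_0$ with $\lambda_1<\lambda(u_0)<\lambda_2$ such that, for every admissible method, every $n\ge0$, and every $u\in W_n$ with $\lambda(u)<\lambda_2$,
\begin{equation}\label{eq:lower}
\frac{\lambda(u)-\lambda_1}{\lambda_2-\lambda(u)}\ge
(1-\varepsilon)\,(q^*)^{2n}\,
\frac{\lambda(u_0)-\lambda_1}{\lambda_2-\lambda(u_0)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Lambda_N$ be the minimum of the Rayleigh quotient on $H_N$. We claim that
\begin{equation}\label{eq:limit}
\lim_{N\to\infty}q^{-2N}(\Lambda_N-\lambda_1)=\frac{\omega\,(1-q^2)}{(e,e)}.
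\end{equation}
The elements of $H_N$ with entries $q^j-q^{2N-j}$ for $j\le N$ tend to $e$, and for them the last sum in \eqref{eq:ex2} is at most $(1-q^2)q^{2N}$. This bounds the limit superior by the asserted value. Conversely, every $u\in H_N$ satisfies
\[
\sum_{j=0}^{N-1}q^{N-1-j}\big(u(j+1)-q\,u(j)\big)=-q^Nu(0).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:ex2}, therefore
\[
\lambda(u)-\lambda_1\ge\omega\,(1-q^2)\,q^{2N}\,\frac{u(0)^2}{(u,u)}.
\]
Since $\Lambda_N\to\lambda_1$, the suitably scaled minimizers tend to $e$ by \eqref{eq:vector}. This proves \eqref{eq:limit}.

The quotients $\Delta_N=(\Lambda_N-\lambda_1)/(\lambda_2-\Lambda_N)$ are thus positive for large $N$, and $q^{-2N}\Delta_N$ has a positive limit. We can therefore fix $N$ such that $\Lambda_N<\lambda_2$ and $\Delta_{N+n}\ge(1-\varepsilon)q^{2n}\Delta_N>0$ for all $n\ge0$. Let $u_0$ be a minimizer of the Rayleigh quotient on $H_N$. By Lemma~\ref{lem:chain}, $W_n$ is contained in $H_{N+n}$ for every admissible method, and \eqref{eq:lower} follows.
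\end{proof}

Theorems~\ref{thm:free} and \ref{thm:lower} show that $q^*$ is the best asymptotic convergence factor that an admissible method can guarantee. For problems with a simple minimum eigenvalue and given $\lambda_1$ and $\lambda_2$, Theorem~\ref{thm:simple} says more. For every $n$, the best reduction of the quotient in \eqref{eq:lower} that can be guaranteed with $n$ calls lies between $(q^*)^{2n}$ and $4(q^*)^{2n}$.

Since defect correction is admissible, spending several calls on a more accurate solution of one equation cannot improve the factor per call. Nor can the factor $(\sqrt\kappa-\sqrt\gamma)/(\sqrt\kappa+\sqrt\gamma)$, which the analogy with conjugate gradients suggests for a fixed preconditioner of condition number $\kappa$ (see \cite{K}), be guaranteed under \eqref{eq:acc} alone. Arbitrary errors cost the square root of $\kappa$, but not that of the gap.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

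\begin{thebibliography}{99}

\bibitem{AL}
Allen-Zhu, Z., Li, Y.: Doubly accelerated methods for faster CCA and generalized eigendecomposition. Proc. Mach. Learn. Res. \textbf{70}, 98--106 (2017)

\bibitem{BTD}
Berg Thomsen, D., Taylor, A., Dieuleveut, A.: Tight analyses of first-order methods with error feedback. arXiv:2506.05271 (2025)

\bibitem{DO}
D'yakonov, E., Orekhov, M.: Minimization of the computational labor in determining the first eigenvalues of differential operators. Math. Notes \textbf{27}, 382--391 (1980)

\bibitem{GRRS}
Gao, Y., Rodomanov, A., Rack, J., Stich, S.U.: Accelerated distributed optimization with compression and error feedback. arXiv:2503.08427 (2025)

\bibitem{GO}
Golub, G.H., Overton, M.L.: The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems. Numer. Math. \textbf{53}, 571--593 (1988)

\bibitem{GY}
Golub, G.H., Ye, Q.: Inexact preconditioned conjugate gradient method with inner-outer iteration. SIAM J. Sci. Comput. \textbf{21}, 1305--1320 (1999)

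\bibitem{K87}
Knyazev, A.V.: Convergence rate estimates for iterative methods for a mesh symmetric eigenvalue problem. Soviet J. Numer. Anal. Math. Modelling \textbf{2}, 371--396 (1987)

\bibitem{K}
Knyazev, A.V.: Toward the optimal preconditioned eigensolver: locally optimal block preconditioned conjugate gradient method. SIAM J. Sci. Comput. \textbf{23}, 517--541 (2001)

\bibitem{KL}
Knyazev, A.V., Lashuk, I.: Steepest descent and conjugate gradient methods with variable preconditioning. SIAM J. Matrix Anal. Appl. \textbf{29}, 1267--1280 (2007)

\bibitem{KN}
Knyazev, A.V., Neymeyr, K.: A geometric theory for preconditioned inverse iteration. III. A short and sharp convergence estimate for generalized eigenvalue problems. Linear Algebra Appl. \textbf{358}, 95--114 (2003)

\bibitem{Ne}
Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)

\bibitem{N}
Neymeyr, K.: A geometric convergence theory for the preconditioned steepest descent iteration. SIAM J. Numer. Anal. \textbf{50}, 3188--3207 (2012)

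\bibitem{No}
Notay, Y.: Flexible conjugate gradients. SIAM J. Sci. Comput. \textbf{22}, 1444--1460 (2000)

\bibitem{RSZ}
Rohwedder, T., Schneider, R., Zeiser, A.: Perturbed preconditioned inverse iteration for operator eigenvalue problems with applications to adaptive wavelet discretization. Adv. Comput. Math. \textbf{34}, 43--66 (2011)

\bibitem{SC}
Shao, N., Chen, W.: Riemannian acceleration with preconditioning for symmetric eigenvalue problems. arXiv:2309.05143 (2023)

\bibitem{SCB}
Shao, N., Chen, W., Bai, Z.: EPIC: a provable accelerated eigensolver based on preconditioning and implicit convexity. SIAM J. Matrix Anal. Appl. \textbf{46} (2025)

\bibitem{V}
Vasin, A., et al.: On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628 (2025)

\bibitem{Y}
Yserentant, H.: A note on approximate inverse iteration. arXiv:1611.04141 (2016)

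\end{thebibliography}

\end{document}
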